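\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RRd}{{\mathbb{R}^d}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Mart}{\mathscr{M}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\MOT}{\mathrm{MOT}}
\newcommand{\MWT}{\mathrm{MWT}}
\newcommand{\WT}{\mathrm{WT}}

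\title{Asymptotic Optimality of $q_x$-Bass Interpolations:\\
A Proof by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Marini's theorem that $q_x$-Bass interpolations of optimal
chains of marginals solve the volatility-mimicking martingale transport problem up to
an error of the order of the square root of the mesh. The original argument compares
the discrete and dynamic costs through two separate chains of estimates. We read both
comparisons off the nonnegativity of a single square, for every mesh size, with no
Gronwall argument and no cross terms to estimate.
\end{abstract}

\section{Introduction}

Option prices restrict the marginal laws of a pricing model but leave its dynamics
largely free. Optimal transport removes this freedom by selecting the calibrated model
nearest to a reference, as in the work of Guo--Loeper--Wang \cite{GLW}. For a Brownian
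reference, this leads to the martingale Benamou--Brenier problem \cite{BBHK} and to the
Bass local volatility model of Conze and Henry-Labord\`ere \cite{CHL}. Tschiderer
\cite{Ts} allowed non-Gaussian reference laws, and Marini \cite{MaBass} allowed the
reference law $q_x$ to depend on the starting point $x$. The resulting $q_x$-Bass
martingales are associated with the weak transport problem
\begin{equation}\label{eq:WT}
  \WT^{q_\cdot}(\rho,\zeta):=\inf_{\pi\in\Mart(\rho,\zeta)}
  \int_{\RRd}\Wcal_2^2(\pi_x,q_x)\,\rho(dx).
\end{equation}

In \cite{Ma}, Marini uses these couplings to approximate the dynamic problem
\begin{equation}\label{eq:MOT}
  \MOT:=\inf_{M\in\Mart_{[t_0,t_1]}}J(M),\qquad
  J(M):=\EE\left[\int_{t_0}^{t_1}\|\sigma_t-\widehat\sigma(t,M_t)\|^2\,dt\right],
\end{equation}
in which $\widehat\sigma$ is a reference volatility and $\Mart_{[t_0,t_1]}$ is a class
of calibrated martingales $dM_t=\sigma_t\,dB_t$. On a partition
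$\Tcal=\{t_0=s_1<\dots<s_{n+1}=t_1\}$, with reference transition kernels $q^{(i)}_x$,
one first solves
\begin{equation}\label{eq:MWT}
  \MWT:=\inf_{\eta\in\Mcal_\Tcal}F(\eta),\qquad
  F(\eta):=\sum_{i=1}^n\WT^{q^{(i)}_\cdot}(\eta_i,\eta_{i+1}),
\end{equation}
over calibrated chains of marginals, and then interpolates the optimal couplings in
continuous time. The main result of that paper, \cite[Theorem~3.3]{Ma}, says that the
cost of the interpolation exceeds $\MOT$ by at most $C\sqrt{|\Tcal|}$, where $|\Tcal|$
is the mesh.

The only earlier proof known to us is the original one. Its analytic content is
\cite[Lemma~A.1]{Ma}, which consists of two estimates with different proofs. For the
first, an a priori bound is derived from Gronwall's inequality and fed back into an
expansion of the cost, whose cross term is controlled by the Cauchy--Schwarz
inequality. The second, stated for Bass extensions, uses a submartingale bound, another
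expansion and another application of Cauchy--Schwarz.

In this note we keep Marini's coupling, which restarts the reference diffusion from the
candidate martingale at each grid time, and replace both estimates by the identity
\begin{equation}\label{eq:square}
  \|(1-w)P-R\|^2=(1-w)\big(\|P-R\|^2-w\|P\|^2\big)+w\|R\|^2,
  \qquad P,R\in\RR^{d\times d},\ w\in\RR.
\end{equation}
With a suitable time-dependent weight $w$, it compares the running cost in
\eqref{eq:MOT} with an exact derivative. The sign of $1-w$ decides the direction of the
comparison, so one computation gives both the upper and the lower bound, for all
admissible martingales and all meshes. Completing a square with a weight that solves a
Riccati-type equation is a classical device. We borrow it from linear-quadratic control
\cite[Chapter~6]{YZ} and from Beesack's treatment of Hardy-type inequalities \cite{Be}.

Section~\ref{sec:setting} recalls the setting of \cite{Ma}.
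Section~\ref{sec:main} contains the theorem (Theorem~\ref{thm:main}) and its entire
proof. Section~\ref{sec:further} records two by-products and discusses the one-step
optimality of Bass couplings, on which both proofs rely. For completeness, the appendix
proves the criterion for this optimality that \cite{Ma} imports from \cite{MaBass}.

\paragraph{Notation.}
For $A\subseteq\RRd$, the set $\Prob_p(A)$ consists of the probability measures on $A$
with finite $p$-th moment, or with bounded support if $p=\infty$. The quadratic
Wasserstein distance is $\Wcal_2$ and the convex order is $\preceq_c$. A coupling
$\pi(dx,dy)=\rho(dx)\pi_x(dy)$ of $\rho$ and $\zeta$ belongs to $\Mart(\rho,\zeta)$ if
$\pi_x$ has mean $x$ for $\rho$-a.e.\ $x$. Matrices carry the Hilbert--Schmidt norm
$\|\cdot\|$, and $v^*$ is the convex conjugate of $v$.

\section{$q_x$-Bass martingales and the reference diffusion}\label{sec:setting}

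The definitions and assumptions in this section come from \cite[Section~2]{Ma}.

\begin{definition}[$q_x$-Bass martingale]\label{def:bass}
Let $(q_x)_x$ be a probability kernel on $\RRd$. A coupling $\pi\in\Mart(\rho,\zeta)$
is a $q_x$-Bass martingale if there are a proper l.s.c.\ convex function $v$ and a
Borel map $a:\RRd\to\RRd$ with the following property. For $\rho$-a.e.\ $x$, the
function $v(a(x)+\cdot)$ is $q_x$-integrable and $q_x$-a.e.\ differentiable, and its
gradient pushes $q_x$ forward to $\pi_x$.
\end{definition}

We work on a filtered probability space
$(\Omega,\Fcal,(\Fcal_t)_{t\in[t_0,t_1]},\PP)$ under the usual conditions, with a
$d$-dimensional Brownian motion $B$ and an $\Fcal_{t_0}$-measurable uniform random
variable. The state space $A\subseteq\RRd$ is open and convex, and
$\widehat\sigma:[t_0,t_1]\times A\to\RR^{d\times d}$ is measurable. The standing
assumption is that, for each $s$ and each $A$-valued $\xi\in L^2(\Fcal_s)$, the equation
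\begin{equation}\label{eq:SDE}
  d\widehat M_t=\widehat\sigma(t,\widehat M_t)\,dB_t,\qquad \widehat M_s=\xi,
\end{equation}
has a unique $A$-valued strong solution $\widehat M^{s,\xi}$, which is a martingale.
These solutions form a Markov family: given $\xi=x$, the law of $\widehat M^{s,\xi}_t$
is $q^{s,t}_x:=\Law(\widehat M^{s,x}_t)$. In \cite{Ma} these laws are also taken to be
absolutely continuous, which we shall not need.

\begin{assumption}[Reference diffusion]\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)}]
  \item\label{A1} All the solutions $\widehat M^{s,\xi}$ are square-integrable.
  \item\label{A2} For some $L>0$, the maps $\widehat\sigma(t,\cdot)$,
  $t\in[t_0,t_1]$, are $L$-Lipschitz on $A$.
\end{enumerate}
\end{assumption}

\section{Approximation of the dynamic problem}\label{sec:main}

Fix constraints on the one-time marginals at finitely many maturities, for example
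prescribed laws or option prices. Their form plays no role below. Let
$\Mart_{[t_0,t_1]}$ be the class, assumed nonempty, of continuous square-integrable
$A$-valued martingales that meet the constraints and satisfy $dM_t=\sigma_t\,dB_t$ with
$\sigma$ predictable. Let $\Tcal=\{t_0=s_1<\dots<s_{n+1}=t_1\}$ contain the constrained
maturities, and put
\[
  |\Tcal|:=\max_i\,(s_{i+1}-s_i),\qquad q^{(i)}_x:=q^{s_i,s_{i+1}}_x.
\]
The set $\Mcal_\Tcal$ in \eqref{eq:MWT} consists of the chains
$\eta_1\preceq_c\dots\preceq_c\eta_{n+1}$ in $\Prob_2(A)$ that meet the constraints.

\begin{definition}[Bass interpolation]\label{def:interpolation}
Let $\eta\in\Mcal_\Tcal$, and for each $i$ let $(v_i,a_i)$ generate a $q^{(i)}_x$-Bass
martingale solving $\WT^{q^{(i)}_\cdot}(\eta_i,\eta_{i+1})$. The corresponding Bass
interpolation is the martingale $M^\eta$ with $M^\eta_{t_0}\sim\eta_1$ given
successively on the intervals $[s_i,s_{i+1}]$ by
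\[
  M^\eta_t=\EE\Big[\nabla v_i\big(a_i(M^\eta_{s_i})+\widehat M^{(i)}_{s_{i+1}}\big)
  \,\Big|\,\widehat M^{(i)}_r,\ s_i\le r\le t\Big],
\]
where $\widehat M^{(i)}$ solves \eqref{eq:SDE} from $M^\eta_{s_i}$ at time $s_i$.
\end{definition}

This is \cite[Definition~3.2]{Ma}, together with the property, asserted right after it
and used in the original proof, that the Bass couplings solve their one-step problems.
The property is automatic under the integrability conditions to which \cite{Ma} refers
(Lemma~\ref{lem:bass}). Section~\ref{sec:further} explains why we spell it out.

The process $M^\eta$ has marginals $\eta_i$ on the grid. If it has a Brownian
representation, it therefore belongs to $\Mart_{[t_0,t_1]}$. Indeed, it cannot leave the
open convex set $A$, since $M^\eta_\tau=\EE[M^\eta_{t_1}\mid\Fcal_\tau]\in A$ a.s.\ for
every stopping time $\tau\le t_1$.

For $h\ge0$, let $0<w_-(h)\le1\le w_+(h)$ be the two roots of
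\begin{equation}\label{eq:weights}
  w-1-\log w=L^2h.
\end{equation}
Both equal $1$ at $h=0$, from where $w_-$ strictly decreases and $w_+$ strictly
increases. Being monotone, continuous, and smooth for $h>0$, they are absolutely
continuous on bounded intervals. Differentiating \eqref{eq:weights} shows that both
satisfy
\begin{equation}\label{eq:ODE}
  L^2w=-(1-w)\,w'.
\end{equation}

\begin{theorem}[Asymptotic optimality; {\cite[Theorem~3.3]{Ma}}]\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $\eta^*$ be an optimizer of \eqref{eq:MWT} that has a
Bass interpolation $M^*$ of the form $dM^*_t=\sigma^*_t\,dB_t$. Then
\[
  0\le J(M^*)-\MOT\le C\sqrt{|\Tcal|}
\]
for a constant $C>0$ that does not depend on $\Tcal$.
\end{theorem}

\begin{proof}
Given $M\in\Mart_{[t_0,t_1]}$, let $\widehat M^{(i)}$ solve \eqref{eq:SDE} from
$M_{s_i}$ at time $s_i$, and set
\[
  \Dcal(M):=\sum_{i=1}^n\EE\big|M_{s_{i+1}}-\widehat M^{(i)}_{s_{i+1}}\big|^2,
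\]
which is finite by \ref{A1}.

\smallskip
\emph{Step 1: $M^*$ minimizes $\Dcal$.}
The grid marginals $\eta$ of $M$ lie in $\Mcal_\Tcal$, and
$\pi^{(i)}:=\Law(M_{s_i},M_{s_{i+1}})$ is a martingale coupling. Given $M_{s_i}=x$, the
pair $(M_{s_{i+1}},\widehat M^{(i)}_{s_{i+1}})$ couples $\pi^{(i)}_x$ with $q^{(i)}_x$.
Hence
\begin{equation}\label{eq:coupling}
  \Dcal(M)\ \ge\ \sum_{i=1}^n\int\Wcal_2^2\big(\pi^{(i)}_x,q^{(i)}_x\big)\,\eta_i(dx)
  \ \ge\ F(\eta)\ \ge\ \MWT.
\end{equation}
For $M=M^*$ all three are equalities. The first is one because the gradient of a convex
function, here $v_i(a_i(x)+\cdot)$, is a $\Wcal_2$-optimal map between measures in
$\Prob_2(\RRd)$ (the Knott--Smith criterion \cite[Theorem~2.12]{Vi03}). The other two
express the optimality of the couplings and of $\eta^*$.

\smallskip
\emph{Step 2: completing the square.}
Fix $M$ and $i$. For $t\in[s_i,s_{i+1}]$ put
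\begin{align*}
  P_t&:=\sigma_t-\widehat\sigma(t,\widehat M^{(i)}_t),
  & u(t)&:=\EE|M_t-\widehat M^{(i)}_t|^2,\\
  R_t&:=\widehat\sigma(t,M_t)-\widehat\sigma(t,\widehat M^{(i)}_t),
  & c(t)&:=\EE\|P_t-R_t\|^2.
\end{align*}
Thus $c$ is the running cost in $J(M)$. It\^o's isometry gives
$u(t)=\int_{s_i}^t\EE\|P_r\|^2\,dr$, and \ref{A2} gives $\EE\|R_t\|^2\le L^2u(t)$. Let
$w$ be either of the functions $t\mapsto w_\pm(t-s_i)$. Taking expectations in
\eqref{eq:square} and then using \eqref{eq:ODE}, we get, for a.e.\ $t$,
\begin{equation}\label{eq:key}
  0\ \le\ (1-w)(c-wu')+L^2wu\ =\ (1-w)\big(c-(wu)'\big).
\end{equation}
So $c\ge(wu)'$ for the lower root and $c\le(wu)'$ for the upper root. Integrate over
$[s_i,s_{i+1}]$ and sum over $i$. As $u(s_i)=0$ and $w_\pm$ are monotone, the result is
\begin{equation}\label{eq:sandwich}
  w_-(|\Tcal|)\,\Dcal(M)\ \le\ J(M)\ \le\ w_+(|\Tcal|)\,\Dcal(M)
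  \qquad\text{for all }M\in\Mart_{[t_0,t_1]}.
\end{equation}

\smallskip
\emph{Step 3: conclusion.}
Write $h:=|\Tcal|$ and $T:=t_1-t_0$. Since $M^*$ is admissible and minimizes $\Dcal$,
\eqref{eq:sandwich} yields
\begin{equation}\label{eq:ratio}
  \MOT\ \le\ J(M^*)\ \le\ \frac{w_+(h)}{w_-(h)}\,\MOT\ <\ \infty.
\end{equation}
The left-hand side of \eqref{eq:weights} vanishes at $w=1$ together with its
derivative, and its second derivative is at least $w_+(T)^{-2}$ on $(0,w_+(T)]$. By
Taylor's formula, $|w_\pm(h)-1|\le w_+(T)L\sqrt{2h}$. Therefore
\[
  J(M^*)-\MOT\ \le\ \frac{w_+(h)-w_-(h)}{w_-(h)}\,\MOT
  \ \le\ \Big(2\sqrt2\,L\,\frac{w_+(T)}{w_-(T)}\,\MOT\Big)\sqrt h.\qedhere
\]
\end{proof}

\begin{remark}[Origin of the weights]
The weights need not be guessed. The inequality in \eqref{eq:key} holds for every
$w\ge0$, and \eqref{eq:ODE} is the condition under which the remainder $L^2wu$
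completes $wu'$ to the derivative $(wu)'$. This equation is singular at $w=1$, and two
solutions leave that point, one upwards and one downwards. They give the two sides of
\eqref{eq:sandwich}.
\end{remark}

\section{Further consequences and comments}\label{sec:further}

\paragraph{Explicit bounds for the value.}
Under the hypotheses of Theorem~\ref{thm:main}, \eqref{eq:coupling} and
\eqref{eq:sandwich} give
\[
  w_-(|\Tcal|)\,\MWT\ \le\ \MOT\ \le\ w_+(|\Tcal|)\,\MWT.
\]
Here $w_\pm(h)=1\pm L\sqrt{2h}+O(h)$ as $h\to0$. These factors depend only on
$L^2|\Tcal|$, whereas the constant obtained in \cite[Lemma~A.1]{Ma} grows exponentially
with $L^2(t_1-t_0)$.

\paragraph{Approximate optimizers.}
A numerical method typically returns a chain $\eta$ with $F(\eta)\le\MWT+\delta$.
Suppose that $\eta$ has a Bass interpolation with a Brownian representation. Then
$\Dcal(M^\eta)=F(\eta)$ by Step~1, and \eqref{eq:coupling} and \eqref{eq:sandwich} give
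\[
  J(M^\eta)\ \le\ \frac{w_+(|\Tcal|)}{w_-(|\Tcal|)}\,\MOT+w_+(|\Tcal|)\,\delta,
\]
whether or not \eqref{eq:MWT} is attained.

\paragraph{On the one-step optimality of Bass couplings.}
After \cite{Ma} appeared, Beiglb\"ock, Hasenbichler and Pammer
\cite[Theorem~1.1]{BHP} showed that, for $d\ge2$, a Bass martingale subject to no
integrability condition can fail to solve the martingale Benamou--Brenier problem.
Prescribe the two marginals of their example, and take $A=\RRd$,
$\widehat\sigma\equiv\mathrm{Id}$ and $\Tcal=\{0,1\}$. Then \ref{A2} holds for every
$L>0$. Letting $L\downarrow0$ shows that their martingale violates both
\eqref{eq:ratio} and the second estimate of \cite[Lemma~A.1]{Ma}, whose constant
vanishes with $L$. The optimality written into Definition~\ref{def:interpolation} is
thus needed by the original argument exactly as it is by ours. Neither argument says
anything about interpolations of non-optimal Bass couplings.

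\appendix
\section{Appendix}

The following criterion is \cite[Theorem~2.3]{MaBass} in the square-integrable setting,
and the argument is essentially the one given there. For the kernels $q^{(i)}_x$, the
moment condition on $q_x$ follows from \ref{A1}.

\begin{lemma}\label{lem:bass}
Let $\rho,\zeta\in\Prob_2(\RRd)$ and $\iint|z|^2\,q_x(dz)\rho(dx)<\infty$. Let
$\pi^*\in\Mart(\rho,\zeta)$ be a $q_x$-Bass martingale generated by $(v,a)$. If
$\zeta\in\Prob_p(\RRd)$ and $a\in L^{p'}(\rho)$ for some conjugate exponents
$p,p'\in[1,\infty]$, then $\pi^*$ solves \eqref{eq:WT}.
\end{lemma}

\begin{proof}
Let $\pi\in\Mart(\rho,\zeta)$. Optimal couplings can be selected measurably in a
parameter \cite[Corollary~5.22]{Vi09}, so there is a triple $(X,Y,Z)$ with $X\sim\rho$
such that, given $X=x$, the pair $(Y,Z)$ is a $\Wcal_2$-optimal coupling of $\pi_x$ and
$q_x$. Put $Y^*:=\nabla v(a(X)+Z)$, so that $(X,Y^*)\sim\pi^*$. Then $v^*(Y^*)$ is
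a.s.\ finite, $v^*(Y)$ has the same law, and the subgradient inequality gives
\[
  v^*(Y)-v^*(Y^*)\ \ge\ (a(X)+Z)\cdot(Y-Y^*)=:G\in L^1.
\]
If $v^*$ is truncated at the levels $\pm k$, the left-hand side has mean zero and is
bounded below by $-|G|$. Letting $k\to\infty$, Fatou's lemma yields $\EE[G]\le0$.
Moreover $\EE[a(X)\cdot(Y-Y^*)]=0$, because $\EE[Y-Y^*\mid X]=0$. Hence
$\EE[Z\cdot Y]\le\EE[Z\cdot Y^*]$. Since $\EE|Y|^2=\EE|Y^*|^2$, we conclude that
\[
  \int\Wcal_2^2(\pi^*_x,q_x)\,\rho(dx)\ \le\ \EE|Y^*-Z|^2\ \le\ \EE|Y-Z|^2
  =\int\Wcal_2^2(\pi_x,q_x)\,\rho(dx).\qedhere
\]
\end{proof}

\end{document}
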